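# Polynomial-Time Sublinear Regret for Bandits with Habituation, Recovery and Knapsacks at Arbitrary Recovery Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits in which each pull tires an arm, rest restores it, and pulls consume limited resources. Fatigue accumulates in a hidden scalar state, whose dynamics and reward link need only satisfy three monotonicity conditions. We give an efficient approximation scheme for planning in this model. With $m$ arms, horizon $T$ and $d$ resources, it has additive error $\varepsilon T$ and runs in time $\kappa(\varepsilon,d)\,\mathrm{poly}(m,T)$. It needs no contraction, concavity or bound on memory, and every arm may recover on its own time scale. The scheme rests on a structure theorem: a fixed family of polylogarithmically many nested periodic plans suffices for every instance. This yields a learner that knows nothing about the dynamics, links, states or costs except a forgetting time $R$. For a budget linear in $T$, it runs in polynomial time and has regret $o(T)$ against the optimal dynamic policy whenever $mR\le T^{1-c}$. Regret $\mathrm{poly}(m,R)\,T^{1-c}$ is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

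## I. INTRODUCTION

A health message or an advertisement loses its effect when repeated and regains it when withheld. Mintz et al. [2] modeled this by bandits with reducing or gaining unknown efficacy (ROGUE), and He and Mintz [1] added the knapsack constraints of [3]. The aim of [1] is an efficient algorithm with sublinear regret against the optimal dynamic policy. This requires planning, since the best policy may rest an arm that currently pays the most. For general restless bandits, planning is PSPACE-hard [4].

Existing results for accumulating fatigue do not reach this aim. The bound of [1] assumes that the dynamics are a bijective strict contraction of a compact set, which forces that set to be a single point. Without bijectivity, its algorithm can have linear regret (Section V). The regret in [2] is instantaneous, as noted in [5], and the regret in [5] is measured against a bounded lookahead. Recent $\tilde O(\sqrt T)$ bounds for bandits with memory do compete with the best action sequence. However, they plan over exponentially many histories [6] or leave efficient optimization open [7].

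More is known about computation when a pull erases the arm's history. For these recharging bandits, Kleinberg and Immorlica [8] gave an approximation scheme under concave recovery. For monotone recovery, the ratio $1/4$ of [9] was improved to $1-1/e$ in [10], and nearly the same ratio holds for last-switch-dependent rewards [11]. Kleinberg and Mishra [12] gave an approximation scheme for pinwheel scheduling. None of these models lets fatigue carry over a rest and add to that of later pulls.

In this paper we solve the planning problem to any fixed additive accuracy for monotone scalar dynamics with knapsacks (Theorem 1). The running time does not depend on the recovery rates at all. We then remove knowledge of the dynamics, at an exploration cost nearly linear in $mR$ (Theorem 2). The class includes the logistic model simulated in [1], linear satiation [5], recharging with any monotone curve, and rotting arms [14].

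The difficulty is that a schedule can have structure at every time scale, and different arms respond to different scales. We prove that a bounded number of nested loops always suffices (Proposition 4). We borrow the separation of frequent and rare arms from [8], the insertion of idle rounds from [12], and shifted grids from [13]. We also use a stopping-time decomposition in the style of Calderón and Zygmund.

Section II states the model and two preliminary lemmas. Section III describes the algorithms, and Section IV analyzes them. Section V gives two examples that show the limits of myopic and of efficient algorithms. Section VI concludes.

## II. PROBLEM STATEMENT

There are $m$ arms, $d\ge1$ resources with budget $B$ each, and rounds $t=0,\dots,T-1$. In each round the decision maker pulls one arm or idles, as in [3]. Idling earns and consumes nothing. Let $\pi_{a,t}$ indicate a pull of arm $a$. The arm has a hidden *level* $x_{a,t}\in\mathbb R$, with

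$$x_{a,t+1}=x_{a,t}+1-\delta_a(x_{a,t})\,\pi_{a,t}.\tag{1}$$

Thus the state is measured in rounds of rest, and $\delta_a(x)$ is the rest that a pull at level $x$ undoes. A scalar state that recovers along a strictly increasing flow takes this form after a change of coordinate.

A pull reveals a reward and $d$ consumptions, all in $[0,1]$. Given the past, their means are $g_a(x_{a,t})$ and $C_{a1},\dots,C_{ad}$. Play ends at the horizon or when a budget is first exceeded, and the reward of an exceeding round is not counted. Let $\mathrm{OPT}$ be the largest expected reward of an adaptive policy that knows the instance. Regret is $\mathrm{OPT}$ minus the learner's expected reward.

A *schedule* is a fixed action sequence. Its reward and consumption are the sums of the corresponding means.

### A. Technical Assumptions

Write $\varphi_a(x)=x-\delta_a(x)$. We omit the arm index when it is clear.

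**Assumption 1.** The functions $g_a:\mathbb R\to[0,1]$, $\varphi_a$ and $\delta_a:\mathbb R\to[0,\infty)$ are nondecreasing.

A better rested arm pays more and is still better rested after a pull. Monotonicity of $\delta$ says that an old pull hurts no more than a recent one. It gives, for the $k$-fold iterate,

$$\varphi^k(x+s)\le\varphi^k(x)+s\qquad(s\ge0).\tag{2}$$

The assumption makes $\delta$ continuous. It is preserved when $\delta$ is replaced by $\max(\delta,v)$ or $\delta+v$ for a constant $v\ge0$.

For linear dynamics, let $z>0$ be the distance below the resting equilibrium, so that $z_{t+1}=Az_t+\beta\pi_t$ with $0<A<1$ and $\beta>0$. Setting $z=A^x$ gives (1) with $\delta(x)=\log_{1/A}(1+\beta A^{-x-1})$. Assumption 1 then holds for every link that is nonincreasing in $z$. Recharging arms have $\delta(x)=\max(x,0)$. Rotting arms have $\delta\equiv T$ and a step function $g$.

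The next assumption is used only for learning.

**Assumption 2.** The budget is $B=bT$ with $0<b\le1$. The learner knows an integer $R\ge1$ with the following property. If two pull histories of an arm have length at least $R$ and agree in their last $R$ rounds, then the mean rewards that follow them differ by at most $1/T$.

Under the contraction and Lipschitz conditions of [1], one can take $R=\lceil\log(TL_g\operatorname{diam}\mathcal X)/(1-L_h)\rceil$.

In the algorithms and proofs, $\varepsilon$ is a power of $1/2$ that is smaller than $1/d$ and than a suitable absolute constant. The notation $O(\cdot)$ hides only absolute constants. The symbols $\kappa,\Gamma,W$ denote computable constants that depend only on $\varepsilon$ and $d$. A dyadic interval has the form $[j2^i,(j+1)2^i)$ with $i\ge0$.

### B. Preliminaries: Plans and Debts

**Definition 1.** A *plan* for an arm is a finite family of disjoint intervals of rounds, called *windows*. Each window has an integer *count* of pulls between zero and its length. The value of a pull is the mean reward it would have if the pulls of its own window came first in that window, and the pulls of each earlier window came last in theirs. The sum of these values is denoted $\operatorname{Val}$.

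Each term of $\operatorname{Val}$ is the mean reward after an explicit history, so it can be measured by experiment.

**Lemma 1.** *Lengthen the windows of a plan, and the rests outside them, arbitrarily. Make the prescribed number of pulls anywhere in each window. Then the arm earns at least $\operatorname{Val}$.*

*Proof.* By monotonicity, deleting a rest never raises a later level. By (2), neither does moving a rest from just after a pull to just before it. These operations turn the actual history of each pull into the history in Definition 1. ∎

We repair shortfalls in level by skipping pulls. Integer *debts* may be placed between the windows of a plan. The *net plan* is obtained by scanning forward and cancelling outstanding debt, one for one, against the counts encountered. The original counts are called *gross*.

**Definition 2.** Fix $v>0$, and put $\tilde\delta=\max(\delta,v)$ and $\tilde\varphi(x)=x-\tilde\delta(x)$. A *run* of a plan with debts follows a fictitious level $y$. Outside windows, $y$ rises by one per round and may be lowered at will. At a debt $r$ it may be raised by at most $rv$. A window of length $\ell$ and gross count $k$, entered at level $y$,

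$$\text{pays }\sum_{i=0}^{k-1}g(\tilde\varphi^i(y))\quad\text{and is left at level }\tilde\varphi^k(y+\ell-1)+1.\tag{3}$$

**Lemma 2.** *For any run from the arm's initial level, the net plan has $\operatorname{Val}$ at least the run's payments minus the total debt.*

*Proof.* Apply (3) to the net plan with no raising or lowering, and call the resulting level $x$. By (2) and $\tilde\varphi\le\varphi$, the resulting payments are at most $\operatorname{Val}$.

We claim that $x\ge\tilde\varphi^r(y)$, where $r$ is the outstanding debt. Rests preserve this by (2), and lowering preserves it by monotonicity. A new debt $j$ preserves it because $\tilde\varphi^j(y+jv)\le y$. At a window, the net count is $k'=(k-r)_+$ and the new debt is $r'=(r-k)_+$. Since $k'+r=k+r'$, (2) gives

$$\tilde\varphi^{k'}(x+\ell-1)+1\ge\tilde\varphi^{k+r'}(y+\ell-1)+1\ge\tilde\varphi^{r'}\big(\tilde\varphi^k(y+\ell-1)+1\big).$$

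This proves the claim. It follows that the $k'$ net payments dominate the last $k'$ gross payments. Each cancelled payment is at most one. ∎

## III. THE NESTED SCHEDULING ALGORITHM

### A. Relation of Single-Arm Plans and Joint Schedules

All arms will follow one system of nested loops.

**Definition 3.** A *template* is a rooted tree. Each node $\nu$ has a length $|\nu|$, which is a power of two. Each child $\nu$ of a node $\lambda$ has a *segment*, which is a subinterval of $[0,|\lambda|)$ with endpoints divisible by $|\nu|$. Segments of siblings are disjoint. The root has a single *occurrence*, starting at time zero. Inside every occurrence of $\lambda$, the segment of $\nu$ is tiled by occurrences of $\nu$.

**Definition 4.** A *program* for a node $\lambda$ places a debt at the start of each child's segment and a debt at the end of $\lambda$. For each child $\nu$ it chooses one of two options.

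- *Descend:* repeat one program for $\nu$ in every occurrence of $\nu$.
- *Pattern $(\omega,k,p)$:* here $\omega$ is a power of two with $|\nu|\le\omega\le|\lambda|$, $0\le k\le\omega$, and $p$ is a positive multiple of $\omega$. From the first multiple of $\omega$ in the segment, lay down as many periods of length $p$ as fit. The first $\omega$ rounds of each period form a window of count $k$.

An arm's program is a program for the root. Its plan is the resulting net plan, with windows that extend beyond the horizon discarded. Its *load* at a non-root node $\nu$ is $k/\omega$ if it uses a pattern there. If it descends to $\nu$, the load is its gross count in one occurrence divided by $|\nu|$. Otherwise the load is zero. All occurrences and windows are dyadic.

**Proposition 1.** *Give each arm a program on a common template, with total load at most $1+\gamma$ at every non-root node. Then one can efficiently construct a schedule of length $T$ with reward at least $\sum_a\operatorname{Val}_a-\gamma T$. It pulls no arm more often than that arm's plan does.*

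*Proof.* Let $I$ be a dyadic subinterval of the root. Take the deepest occurrence that strictly contains $I$, or the root if there is none, and let $\lambda$ be its node. Windows of patterns used at $\lambda$ or its ancestors are longer than $I$. Every occurrence of a child of $\lambda$ that meets $I$ lies inside $I$. Summing over the children's segments, the windows inside $I$ have total count at most $(1+\gamma)|I|$.

Stretch time by $t\mapsto\lfloor(1+\gamma)t\rfloor$. The image of $I$ has at least $\lfloor(1+\gamma)|I|\rfloor$ rounds. Hence all windows can be filled greedily, in order of increasing original length. Apply Lemma 1, and discard the at most $\gamma T$ rounds beyond the horizon. ∎

Let $W$ be a power of two. A template is *$W$-simple* if it has at most $W$ nodes, its root has length at most $4T$, and segment endpoints inside each node $\lambda$ are multiples of $|\lambda|/W$. A program is *$W$-simple* if its debts are zero or powers of two, every $p/\omega$ is at most $W$, and every $k$ has at most $\log_2W$ significant binary digits.

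All debts above $4T$ have the same effect, so we cap them at $8T$. The number of $W$-simple templates and programs is then

$$F\le(W\log 2T)^{O(W)}.\tag{4}$$

This family does not depend on the instance.

### B. Algorithm Details

Choosing programs is a packing problem of bounded dimension, which yields to standard guessing and rounding.

**Proposition 2.** *Suppose each arm offers a finite set of nonnegative vectors in $\mathbb Q^q$, including zero. A choice takes one vector from each arm. One can list choices so that every choice with sum in $[0,2]^q$ has a listed choice whose sum is within $4\varepsilon$ in each coordinate. The time is a function of $q$ and $\varepsilon$ times a fixed polynomial in the input size.*

*Proof.* The vectors of such a choice have total $\ell_1$ norm at most $2q$. Put $\zeta_0=1$ and $\zeta_{i+1}=\varepsilon\zeta_i/(3q)$. For some $i\le2q/\varepsilon$, those with norm in $(\zeta_{i+1},\zeta_i]$ have total norm at most $\varepsilon$. Call vectors above this range large, and those below it small. At most $2q/\zeta_i$ of the chosen vectors are large.

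Enumerate $i$, the multiset of large vectors rounded to a grid of mesh $\zeta_{i+1}$, and a grid cube of side $\varepsilon$ containing the sum of the small vectors. Bipartite matching finds distinct arms that offer the rounded large vectors.

Separately, solve the linear program in which every arm chooses a distribution on its small vectors and the mean sum lies in the cube. At a vertex, at most $q$ arms are fractional. Give these arms the zero vector, and then give the matched arms their large vectors. This removes small vectors of total norm at most $(q+2q/\zeta_i)\zeta_{i+1}\le\varepsilon$. The omitted range, the grid and the cube each contribute at most $\varepsilon$ more. ∎

Below, $W$ is the constant of Proposition 4, and $c_0$ is a sufficiently large absolute constant.

> **Algorithm 1 (planning).** The inputs are a horizon $T$, a budget $B$, estimates of $C$, and an estimate of $\operatorname{Val}_a$ for every arm and every $W$-simple program.
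> 1. For each $W$-simple template, represent each arm's programs by vectors. The coordinates are the loads, the plan's estimated consumptions divided by $T$, and its estimated value divided by $T$. Apply Proposition 2.
> 2. Keep the listed choices with all total loads at most $1+5\varepsilon$ and all estimated consumptions at most $B+c_0\varepsilon T$.
> 3. Take the choice of largest estimated value and schedule it by Proposition 1.

> **Algorithm 2 (learning).** Put $L=\lceil R/\varepsilon\rceil$ and $T_1=L\lceil(d+2)/\varepsilon\rceil$. Let $F$ be the size of the family for horizon $T_1$, and put $n=\lceil\varepsilon^{-2}\log(2m(F+d)T)\rceil$.
> 1. Pull each arm $n$ times to estimate its consumptions.
> 2. For each arm and each plan in the family that contains a pull, repeat the following $n$ times. Idle for $R$ rounds, choose a uniform pull of the plan, play its history from Definition 1, and record that pull's reward. Estimate $\operatorname{Val}_a$ by the average times the plan's number of pulls.
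> 3. Run Algorithm 1 with horizon $T_1$ and budget $(b+\varepsilon)T_1$.
> 4. Alternate $R$ idle rounds with the resulting schedule until play ends.

Neither algorithm uses the coordinate (1), which appears only in the analysis.

## IV. REGRET ANALYSIS

Fix a schedule $\sigma$ of length $T$, with reward $\rho$ and consumption at most $B$ of each resource. We first remove its bursts, so that each arm keeps a minimum spacing comparable to its average spacing.

**Proposition 3.** *If $T$ exceeds a constant depending on $\varepsilon$, there is a schedule of length $(1+O(\varepsilon))T$ with consumption at most $B+O(\varepsilon T)$ and the following properties.*

1. *Each arm it uses has a power of two $u_a\ge1$ such that its pulls are at least $u_a$ apart, and $\sum_a1/u_a\le\Gamma$.*
2. *Its reward is at least $\rho-O(\varepsilon T)$, even when $\delta_a$ is replaced by $\max(\delta_a,\varepsilon u_a)+4(u_a-1)$.*

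*Proof.* Let $n_a$ be the number of pulls of $a$ in $\sigma$, and ignore unused arms. Put $f=\varepsilon^{4/\varepsilon+10}$. An arm is *heavy* if $n_a>fT$, and *light* otherwise. For a light arm, let $v_a$ be the largest power of two not exceeding $\varepsilon^4T/n_a$. At the end we delay the whole schedule by $\lceil2\varepsilon T\rceil$ rounds. We call this the head start.

*Step 1: cheap pulls.* A pull of a light arm is *cheap* if $\delta_a\le v_a$ at its level. Let $c_a$ count these pulls. Remove them all, and divide time into $1/\varepsilon$ epochs of length at most $\lceil\varepsilon T\rceil$.

Independently with probability $\varepsilon$, each arm with $c_a>0$ becomes *dedicated*. A dedicated arm abandons all its pulls and draws one of its cheap pulls uniformly. It requests $c_a/\varepsilon$ rounds in that pull's epoch, each credited with that pull's reward.

Consider the number of requests in each epoch, their total credited reward, and their $d$ total consumptions. Each of these has mean equal to the corresponding quantity for the cheap pulls, and variance at most $\sum_ac_a^2/\varepsilon\le fT^2/\varepsilon$. The expected number of abandoned pulls is at most $\varepsilon T$. We can therefore fix an outcome in which the absolute deviations and the number of abandoned pulls sum to at most $2\varepsilon T$.

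Serve the requests greedily in the rounds vacated by cheap pulls of the requested epoch, keeping the pulls of $a$ at least $v_a$ apart. A request fails only if at most $2v_ac_a/\varepsilon\le2\varepsilon^3T$ vacated rounds remain in its epoch. So $O(\varepsilon T)$ requests fail. The head start lets a dedicated arm reach the level of its drawn pull, and spacing $v_a$ restores that level before each later pull. It thus earns its credited reward. Put $U_a=v_a$ for dedicated arms.

*Step 2: the other light arms.* The remaining pulls of such an arm have $\delta>v$ at their levels in $\sigma$. Consider the gaps between these pulls. For $V=v\varepsilon^{4j}$ with $1\le j\le1/\varepsilon$, the ranges $(\varepsilon^2V,4V/\varepsilon]$ are disjoint. Choose $V$ so that at most $\varepsilon n_a$ gaps lie in its range, and put $U=\varepsilon^2V$. Then $U\ge\varepsilon^{-4}/2$.

Insert an idle round after every $1/\varepsilon$ rounds of the whole schedule. Call a dyadic interval $I$ with $|I|\ge V$ *crowded* if it contains more than $\varepsilon|I|/(8U)$ pulls of the arm. The arm's *cells* are the maximal intervals among the dyadic intervals of length $V$ and the dyadic parents of crowded intervals. Cells partition time, are not crowded, and have length at most $\varepsilon T$. A cell longer than $V$ holds more than $|I|/(16\varepsilon V)$ pulls. Hence

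$$\sum_{\text{cells }I:\ |I|>V}|I|/V\le16\varepsilon n_a.\tag{5}$$

Process the cells of all these arms in order of increasing length. In a cell $I$, move its arm's $k$ pulls to idle rounds that are at least $U$ apart and avoid the last $U$ rounds of $I$. Earlier moves stayed inside $I$ or outside it, so $I$ still has at least $\varepsilon|I|/4\ge(k+1)U$ idle rounds. Greedy placement therefore succeeds. All gaps of the arm are now at least $U$.

Apply Lemma 2, with unit windows and parameter $v$, to a run that gives the $i$th remaining pull its level from $\sigma$. The head start covers the first pull. After that, a raise is needed only when a gap is shorter than it was in $\sigma$, and only by the difference.

- An original gap of at most $U$ has not shrunk.
- An original gap in $(U,4V/\varepsilon]$ needs debt at most one, since $4V/\varepsilon\le v$.
- A longer gap gained at least $4V$ idle rounds. It then lost at most its parts inside the cells of its two endpoints. Parts of length at most $V$ are covered by the gain. A part of length $D>V$ needs debt at most $2D/V$.

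These parts are disjoint, so by (5) the total debt is $O(\varepsilon n_a)$. Pass to the net plan.

*Step 3: slack.* Again insert an idle round after every $1/\varepsilon$ rounds. For light arms put $u=\varepsilon U/16$. Every gap grows by at least $5u$, which pays for the increase of $\delta$ in property 2.

For heavy arms put $u=1$. We must pay for replacing $\delta$ by $\max(\delta,\varepsilon)$. While $\delta<\varepsilon$, the modified level rises by at least $1-\varepsilon$ per round. The head start therefore keeps it above the level in the undelayed schedule, whose length is at most $2T$. Once it enters the half-line $\{\delta\ge\varepsilon\}$, it never leaves, because $\varphi(x)+1\ge x$ at the endpoint. There it obeys the original dynamics, so it stays ahead by monotonicity.

Finally, there are fewer than $1/f$ heavy arms, and light arms have $1/u_a\le32\varepsilon^{-4/\varepsilon-7}n_a/T$. This gives $\Gamma$, which we take to be at least one. ∎

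The next result is the structure theorem. At a given time scale, an arm is usually in one of two situations. Either the timing of its pulls hardly matters, or it ends a block near its starting level, so that the block can be repeated. Over a long range of scales in which few arms change situation, we keep only $d+3$ representative blocks and loop them.

**Proposition 4.** *There is a constant $W$ such that some $W$-simple template carries $W$-simple programs with total load at most $1+\varepsilon$ at every non-root node, total gross count at most $2T$, consumption at most $B+O(\varepsilon T)$, and*

$$\sum_a\operatorname{Val}_a\ge\rho-O(\varepsilon T).$$

*Proof.* If $T$ is bounded by a constant, a root with $T$ unit children reproduces $\sigma$. Otherwise start from the schedule of Proposition 3. All runs use $v=\varepsilon u$, so $\tilde\delta=\max(\delta,\varepsilon u)$. The *worth* of a run is its payments minus twice its debts. The factor two lets us round debts up to powers of two at the end.

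Let $\eta$ be the largest power of $1/2$ not exceeding $\varepsilon/\Gamma$, and put $\Lambda=2/\eta$. For $r\ge0$, let $\langle r\rangle$ be the largest integer at most $r$ with at most $\log_2(2/\eta)$ significant binary digits. Then $\langle r\rangle\ge(1-\eta)r-1$.

*Step 1: zones.* Let $x_t$ be an arm's trajectory under the modified dynamics of Proposition 3. Extend it as a constant to negative times, and by resting to later times. Put

$$\theta=\sup\{x:\tilde\delta(x)\le u/\eta\},\qquad y_t=\min(x_t,\theta).$$

If $\theta=-\infty$, put $Z=\emptyset$. Otherwise choose a nonempty finite set $Z$ of *breakpoints*, containing $\theta$ if $\theta$ is finite. The points of $Z$ and the components of $\mathbb R\setminus Z$ are *zones*. We require that on each zone in $(-\infty,\theta]$, the link $g$ varies by at most $\eta$ and $\tilde\delta$ varies by a factor of at most $1+\eta$. Both functions are monotone, and $\varepsilon u\le\tilde\delta\le u/\eta$ there. So we can take $|Z|\le K$ for a constant $K$.

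*Step 2: blocks.* Let $M=2^\mu$, where $\mu$ is a constant fixed in Step 6. Choose $S$ uniformly among the $\mu$ largest powers of two not exceeding $\eta T$. Delay the schedule and its trajectories by a uniform integer in $[S,2S)$.

Cover the time from $S$ to the end of the schedule by dyadic *top blocks* of length $S$. They end by time $(1+O(\varepsilon))T\le2T$. Recursively split each block into $M$ equal children, or into unit blocks if its length is less than $M$.

For a block $I=[s,e)$ with $|I|>u$, define

$$\xi(I)=u+\sum_{t\in\{s,e\}}\ \sum_{z\in Z}|y_t-z|\;\mathbf 1\big[\,|y_t-z|\le3\Lambda|I|\,\big].$$

These errors are small even when summed over all scales. A power of two $\ell>1$ is a block length with probability at most $1/\mu$. Given this, a fixed undelayed time is a boundary at that scale with probability at most $1/\ell$. For any $r\ge0$, the sum of $r/\ell$ over powers of two $\ell\ge r/(3\Lambda)$ is at most $6\Lambda$. Apply this to $r=u$ and to each $r=|y_t-z|$, and sum over times and arms. We can then fix an outcome with

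$$\Xi:=\sum_a\ \sum_{I:\,|I|>u_a}\frac{\xi_a(I)}{u_a}=O\!\left(\frac{K\Lambda\Gamma T}{\mu}\right).\tag{6}$$

A loss of one pull in such a block can always be charged to $\xi(I)/u\ge1$.

For an arm with $u<S$, let $t_0\ge S$ be the first time with $x_t\le\theta$, or infinity if there is none. Delete its pulls in the top block containing $t_0$. Also delete its later pulls at levels above $\theta$.

This deletes $O(\eta T/u)+1$ pulls. Indeed, the top block holds at most $S/u$ of them. For finite $\theta$, the potential $(x_t-\theta+u/\eta)_+$ is at most $u/\eta$ at $t_0$. It grows by at most one per round, and each later deleted pull takes $u/\eta$ off that bound.

The remaining pulls are the *reference pulls*. In the top blocks after the one containing $t_0$, they satisfy

$$y_{t+1}\le y_t+1-\big(\tilde\delta(y_t)+4(u-1)\big)\pi_t.\tag{7}$$

Any pull, deleted or not, lowers $y$ by at most $u/\eta+4u\le2u/\eta$. A block $I=[s,e)$ longer than $u$ contains at most $|I|/u$ pulls. Therefore

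$$|y_t-y_s|\le\Lambda|I|\qquad(s\le t\le e).\tag{8}$$

For blocks inside these later top blocks, we say that the arm is

- *sparse* in $I$ if $|I|\le u$;
- *fluid* in $I$ if $|I|>u$ and $\operatorname{dist}(y_s,Z)>\Lambda|I|$;
- *active* in $I$ if it is neither sparse nor fluid in $I$ or in any ancestor of $I$.

In all other cases, including $u\ge S$, the arm is not active. By (8), a fluid arm stays in one zone throughout $I$. For an active arm, $y_s$ is within $\Lambda|I|$ of a breakpoint and $y_e$ is within $2\Lambda|I|$ of the same one. Hence

$$|y_s-y_e|\le\xi(I)\quad\text{if the arm is active in }I.\tag{9}$$

*Step 3: replacing blocks by windows.* We use three constructions.

(S) Consider consecutive blocks of a common length $\ell\le u$. Make each block that contains a reference pull a window of count one. Suppose a run enters a block $[s,e)$ at level at least $y_s+\ell-1$. If there is a pull at time $t$, the run is paid at least $g(y_t)$. By (7), it leaves at level at least $\tilde\varphi(y_t)+1\ge y_e+\ell-1$. Empty blocks preserve this margin too. So all reference rewards are collected, at the price of one initial debt of at most $1/\varepsilon$.

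(F) Suppose the arm is fluid in $I$ and has $k$ reference pulls there. Make $I$ a window of count $\langle k/(1+\eta)\rangle$, entered at $y_s$. All levels in (3) stay in the zone of $y_s$. The run's total decrement is at most that of the reference pulls, so it leaves at level at least $y_e$. It loses $O(\eta k)+1$ in payments.

(I) Suppose $u<S$ and the top block $I$ lies before $t_0$ and has $k$ pulls. Put $\psi(x)=x-\max(\tilde\delta(x),u/\eta)$ and $r=\lceil\eta S/u\rceil$. Then $\psi\le\tilde\varphi$, with equality at the levels of these pulls, and $\psi^r(x)\le x-S$. By (2), once $i\ge r$ pulls have been made in $I$, the level is at most

$$\psi^i(x_s)+S\le\psi^{i-r}(x_s)\le\tilde\varphi^{i-r}(x_s).$$

So a window on $I$ of count $\langle(k-r)_+\rangle$, entered at $x_s$, is left at level at least $x_e$. It loses $O(\eta S/u+1)$.

*Step 4: the recursion.* The *weight* of a block is the sum of $1/u_a$ over its active arms. Its *class* is $\lfloor\text{weight}/\varepsilon\rfloor$. Classes never increase from parent to child. A block is *critical* if it is a unit block or has a child of smaller class.

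The class drops at most $\Gamma/\varepsilon$ times along any chain of blocks, and a child has at least $1/M$ of its parent's length. Thus

$$\sum_{Q\text{ critical}}|Q|\le JT,\qquad J:=2(M\Gamma/\varepsilon+1).\tag{10}$$

Let $H$ be a power of two fixed in Step 6. A block $P$ is *free* if every critical block $Q\subseteq P$ has $|Q|\le|P|/H$.

For each block $I=[s,e)$ that the recursion reaches, we build a template with root length $|I|$. For every arm active in $I$, we also build a program and a run from $y_s$ to $y_e$. Two properties are maintained.

- The total gross count and the gross consumptions are at most those of the reference pulls made in $I$ by arms active in $I$.
- The total load at each non-root node is at most $1+\varepsilon$.

Let $\Delta(I)$ be the reward of those reference pulls minus the total worth of the runs. Unit blocks have no active arms, so they need no construction.

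A non-unit block $I$ that is not free is *expanded*. Recurse on its children, and give each child a segment with one occurrence, in its original position. An arm active in $I$ descends into the children where it is active. In the others it uses (S) or (F). The load at each child is at most one, because the reference schedule makes at most one pull per round. Then $\Delta(I)$ is at most the sum of $\Delta$ over the children, plus the losses in Step 3.

A free block is *resampled*, as follows.

*Step 5: resampling.* Let $P=[s,e)$ be free. Its maximal critical sub-blocks $Q$ partition it. Recurse on all of them. Each $Q$ has the same class as $P$, so

$$\sum_{a\text{ active in }P,\text{ not in }Q}1/u_a<\varepsilon.\tag{11}$$

In particular, these arms have $u\ge2$. We give them stationary patterns.

Fix an arm. Consider a block $I\subseteq P$ in which it is active and which strictly contains some $Q$. If the arm is sparse in the children of $I$, all of them form one *group*. Otherwise, for each zone, the children in which it is fluid in that zone form a group. There are at most $K+1$ groups for each $I$. The groups of the arm are disjoint, and together they cover exactly those $Q$ in which it is not active.

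Suppose a group has total length $\ell$ and reference pulls at levels $w_1,\dots,w_k$. Then $k\le\ell/u$. Let $X$ be $\xi(I)$ plus the sum of $\xi$ over the children of $I$ in which the arm is active.

The total net decrease of $y$ over the blocks of the group is at most $X$. For a sparse group this is (9). For a fluid group, project $y$ onto the closure of its zone. The projection equals $y$ on the group and is constant on every other fluid child. Now telescope over the children, using (9) for $I$ and for the active children.

Put $p_i=u\lceil(1+\eta)\tilde\delta(w_i)/u\rceil+u$. Since $u\ge2$, we have $p_i\le(1+\eta)(\tilde\delta(w_i)+4(u-1))$. Summing (7) over the group gives

$$\sum_{i=1}^kp_i\le(1+\eta)(\ell+X).\tag{12}$$

Define a random *type* as follows. Draw $Q$ with probability $|Q|/|P|$. An arm active in $Q$ will repeat its program for $Q$. By (9), an extra final debt of $\lceil\xi(Q)/(\varepsilon u)\rceil$ returns its run to the starting level.

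Every other arm active in $P$ takes its group that covers $Q$. It draws index $i$ with probability $p_i/((1+\eta)(\ell+X))$, and rests with the remaining probability. This is a distribution by (12).

By (8), $w_i$ is within $\Lambda|P|$ of $y_s$. So is some breakpoint, because the arm is active in $P$. Hence the zone of $w_i$ has an endpoint $z$ with $|z-y_s|\le\Lambda|P|$. There are two cases.

- If $|Q|\le u$, use the pattern $(u,1,p_i)$. Let $y^*$ be a point of the zone within $u$ of $z$.
- If $|Q|>u$, the group is fluid, so the zone is longer than $2\Lambda|Q|$. Use the pattern $(|Q|,\langle|Q|/p_i\rangle,|Q|)$. Let $y^*$ be the point of the zone at distance $\Lambda|Q|$ from $z$.

On this zone, $\tilde\delta\le p_i-u$. In both cases a period entered at $y^*$ is therefore left at level at least $y^*$, and each pull pays at least $(g(w_i)-\eta)_+$. The pattern has load at most $1/u$. By (11), every type has total load at most $1+\varepsilon$.

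Each type has $d+2$ rates per round: gross count, consumptions and worth. For patterns, we count the worth of a pull as $(g(w_i)-\eta)_+$. A group contributes at most

$$\frac{\ell}{|P|}\sum_{i=1}^k\frac{p_i}{(1+\eta)(\ell+X)}\cdot\frac1{p_i}\le\frac k{|P|}$$

to the expected count rate. Its contribution to the expected worth rate, multiplied by $|P|$, falls short of $\sum_ig(w_i)$ by at most

$$O(\eta k)+\frac{kX}{\ell+X}\le O(\eta k)+\frac Xu,$$

plus one for each $Q$ in the group with $|Q|>u$.

By Carathéodory's theorem, the expected rate vector is a convex combination of at most $d+3$ types, with weights $\alpha_j$. Give $P$ one child for each of these types, carrying the template of its block $Q$. The child's segment has length $\alpha_j|P|$, rounded down to a multiple of $|P|/H$. This length is divisible by $|Q|$. Place the segments consecutively. Both properties of Step 4 hold.

The worth rate of a type is at most two, so rounding the lengths loses $O(d|P|/H)$. Incomplete periods lose at most two pulls per arm and segment.

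It remains to join the runs. The starting level needed in a segment is within $u+\Lambda|P|/H$ of a breakpoint $z$ with $|z-y_s|\le2\Lambda|P|$. For patterns this was arranged above. For descending arms it follows from activity in $Q$ and (8). By the definition of $\xi$, such a breakpoint has $|z-y_s|\le\xi(P)$. Also $|y_e-y_s|\le\xi(P)$. So at most $d+4$ debts, each of size

$$O\!\left(\frac{\xi(P)+\Lambda|P|/H}{\varepsilon u}\right),$$

join the segments into a run from $y_s$ to $y_e$. Thus $\Delta(P)$ is at most $\sum_Q\Delta(Q)$ plus the losses listed in this step.

*Step 6: the root and the total loss.* Take a root of length in $[2T,4T)$, with the top blocks as its children. Arms with $u\ge S$ use (S), with $x_t$ in place of $y_t$. The initial $S$ idle rounds supply their margin without a debt. Every other arm uses (I) before $t_0$ and rests in the top block containing $t_0$. In each later top block it uses (F) or descends. The load at each top block is at most one.

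Add the losses over all blocks reached by the recursion. A reference pull is charged $O(\eta)$ only once, at the scale where its arm ceases to be active. The deletions in Step 2 and construction (I) cost $O(\eta T/u_a)$ per arm, apart from terms charged to $\xi$. Each $\xi_a(I)/u_a$ is charged a total of $O((K+d)/\varepsilon)$ times. Distinct resampled blocks use distinct critical blocks, so by (10) their total length is at most $JT$. The total loss is therefore

$$O\!\left(\eta\Gamma T+\frac{K+d}{\varepsilon}\,\Xi+\frac{d\Lambda\Gamma J}{\varepsilon H}\,T\right).$$

The first term is $O(\varepsilon T)$. By (6), we can choose $\mu$ to make the second term $O(\varepsilon T)$. This fixes $M$ and $J$. Then choose $H$ to do the same for the third term.

Finally we bound the depth. A block that is not free contains a critical block of more than $1/H$ of its length. By (10), such blocks have total length at most $2HJT$. All reached blocks therefore have total length at most $3HJT$.

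The total length at each recursion depth is nonincreasing. So the blocks at depth $\lceil3HJ/\varepsilon\rceil$ have total length at most $\varepsilon T$. Stop the recursion there and let their active arms rest. Resting is a valid run by (7), and it loses at most $\varepsilon T$ more.

The root has at most $2M/\eta$ children, and every other node has at most $\max(M,d+3)$. All patterns have $p/\omega=O(1/\eta)$. After rounding the debts, the template and programs are $W$-simple for a constant $W$. By Lemma 2, their value is at least their worth. Windows that extend beyond the horizon lie in top blocks of total length $O(\varepsilon T)$, so discarding them loses $O(\varepsilon T)$. ∎

Propositions 1, 2 and 4 give the approximation scheme.

**Theorem 1.** *Let Assumption 1 hold. Suppose we are given $C$ and an oracle for the mean reward of an arm after any pull history. For every $\varepsilon>0$, a deterministic algorithm running in time $\kappa(\varepsilon,d)\,\mathrm{poly}(m,T)$ returns a schedule of length $T$ with consumption at most $B+\varepsilon T$. Its reward is at least that of every schedule with consumption at most $B$, minus $\varepsilon T$. The degree of the polynomial is an absolute constant.*

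*Proof.* We analyze Algorithm 1 with inexact inputs, which we will need below. Suppose each estimate of $C_{aj}$ has error at most $2\varepsilon$. Suppose each estimated value lies between zero and the plan's number of pulls, and has error at most $2\varepsilon$ per pull.

A choice with loads at most $1+5\varepsilon$ has $O(T)$ pulls. Its total value and consumptions are thus estimated within $O(\varepsilon T)$. The choice in Proposition 4 has vector sum in $[0,2]^q$ with $q\le W+d$. Proposition 2 lists a nearby choice, which the algorithm keeps when $c_0$ is large enough. By Proposition 1, the output has reward at least $\rho-O(\varepsilon T)$ and consumption at most $B+O(\varepsilon T)$.

By (4), the family has size at most $\kappa T$, and each value needs at most $T$ oracle calls. Rescaling $\varepsilon$ completes the proof. ∎

Because the family is small and independent of the instance, it can be explored directly.

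**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $\varepsilon>0$, Algorithm 2, run with accuracy parameter a small enough multiple of $\min(\varepsilon,1/d)$, satisfies*

$$\operatorname{Reg}(T)\le\frac1b\Big(\varepsilon T+\kappa\,mR\,\log^{\kappa}(3mT)\Big),$$

*where $\kappa=\kappa(\varepsilon,d)$. It runs in time $\kappa\,\mathrm{poly}(m,T)$ and needs only $m,d,T,b$ and $R$.*

*Proof.* By (4), exploration takes $E=O(mFnT_1)$ rounds. If $R\le T$, this is at most $\kappa mR\log^\kappa(3mT)$. We may assume $E\le B$ and $T_1\le\varepsilon T$, since otherwise the claimed bound exceeds $T$ for a suitable $\kappa$ and the learner may idle.

Define a reference instance with initial levels $x_{a,0}+R$. By Assumption 2, any history played after $R$ idle rounds gives mean rewards within $1/T\le\varepsilon$ of this instance. By the Azuma–Hoeffding inequality and a union bound, the estimates satisfy the conditions in the proof of Theorem 1 with probability at least $1-1/T$.

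We next compare with the adaptive optimum. Pad the random action sequence of an optimal policy with idle rounds. By optional stopping, its expected mean reward is at least $\mathrm{OPT}$, and each expected mean consumption is at most $B+1$. Cut it into $\lceil T/L\rceil$ pieces of length $L$.

By Assumption 2, changing the history before a piece changes its reward by at most $R+1\le2\varepsilon L$. A uniformly random piece, played in the reference instance, thus has expected reward at least $L(\mathrm{OPT}/T-O(\varepsilon))$. Its expected consumptions are at most $(b+\varepsilon)L$.

Carathéodory's theorem gives $d+2$ pieces with weights $\alpha_j$ that have the same averages. Repeat the $j$th piece $\lfloor\alpha_jT_1/L\rfloor$ times. The resulting schedule has length at most $T_1$, consumption at most $(b+\varepsilon)T_1$, and reward at least $T_1(\mathrm{OPT}/T-O(\varepsilon))$.

When the estimates are accurate, each episode of the last phase therefore has mean reward at least $T_1(\mathrm{OPT}/T-O(\varepsilon))$. Its mean consumptions are at most $(b+O(\varepsilon))T_1$, and its length is at most $(1+\varepsilon)T_1$.

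By the maximal Azuma–Hoeffding inequality, with probability at least $1-1/T$, no cumulative consumption ever exceeds the sum of its conditional means by more than $\sqrt{T\log(dT)}=O(\varepsilon T+E)$. On both events, the number of completed episodes is at least

$$\frac T{T_1}\left(1-O\Big(\frac{\varepsilon T+E}{bT}\Big)\right)-1.$$

The failure events and the uncounted last round cost $O(1)$. So the regret is $O((\varepsilon T+E)/b)$, and rescaling $\varepsilon$ gives the statement. ∎

**Remark 1.** Fix $b$, $d$ and $c>0$. Since $\kappa$ is computable, we can let $\varepsilon$ tend to zero so slowly with $T$ that $\kappa\log^\kappa(3T^2)=T^{o(1)}$. This gives a single polynomial-time learner with regret $o(T)$, uniformly over all instances with $mR\le T^{1-c}$. Both the number of arms and the memory may grow polynomially with the horizon.

**Remark 2.** The guarantee is additive. It gives a ratio arbitrarily close to one when $\mathrm{OPT}=\Omega(T)$, but it does not imply the ratio bounds of [8]–[11] when the reward per round vanishes. The constant $\kappa$ is a tower of exponentials of fixed height, so the algorithms are not practical as stated.

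## V. TWO EXAMPLES

Both examples have zero consumption and the linear dynamics $z_{t+1}=z_t/2+\pi_t$ on $[0,2]$.

The first shows that planning is needed. Arm 1 pays $1$ for $z\le2/3$ and $1/2$ for $z\ge1$, with linear interpolation in between. Arm 2 always pays $2/5$. The single-step linear program of [1] always prefers arm 1, whose upper confidence bound is at least $1/2$. It earns $T/2+O(1)$. If the arms alternate, the state of arm 1 at its pulls converges geometrically to $2/3$, and the reward is $7T/10-O(1)$. The single-step algorithm thus has regret at least $T/5-O(1)$.

The second shows that $o(T)$ cannot be improved by a power of $T$. It adapts the scheduling reductions for blocking and recharging bandits [16], [12].

**Proposition 5.** *Unless $\mathrm{NP}=\mathrm{RP}$, no policy running in time $\mathrm{poly}(m,R,T)$ has regret at most $\mathrm{poly}(m,R)\,T^{1-c}$ for a fixed $c>0$, even when it knows the instance.*

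*Proof.* Given periods $p_1,\dots,p_m$, it is NP-hard to decide whether there are pairwise disjoint residue classes $r_a+p_a\mathbb Z$. This is due to [15]. The proof in [12, Proposition 4.4] uses polynomially bounded periods.

Let $R=\max_ap_a$, and start each arm at $z=2^{-R}$. Arm $a$ pays one if $z<2^{2-p_a}$, and zero otherwise. Exactly $j$ rounds after the last pull, $z\in(2^{1-j},2^{2-j})$. So a pull pays precisely when the arm was not pulled in the preceding $p_a-1$ rounds. Both assumptions hold.

If disjoint classes exist, then $\mathrm{OPT}\ge T\sum_a1/p_a-m$.

Suppose they do not. Let a paying pull of $a$ at time $t$ cover $[t,t+p_a)$ for that arm. These intervals are disjoint. If $R^2$ consecutive rounds were covered for every arm, each arm's paying pulls there would form a full residue class. Two of these classes would meet within those rounds, which is impossible. So every $R^2$ consecutive rounds contain a round that some arm leaves uncovered. Hence

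$$\mathrm{OPT}\le T\sum_a\frac1{p_a}+m-\frac{\lfloor T/R^2\rfloor}{R}.$$

Take $T$ to be a sufficiently large polynomial in $m$ and $R$. The gap between the two cases then exceeds three times the assumed regret. By Markov's inequality, simulating the policy decides the problem with one-sided error. ∎

## VI. CONCLUSION

For monotone scalar habituation and recovery, every schedule can be replaced, at a loss of $\varepsilon T$, by one built from a bounded number of nested loops. This gives an efficient approximation scheme under knapsack constraints at arbitrary recovery rates. It also gives a polynomial-time learner with sublinear regret against the optimal dynamic policy, without a model of the dynamics. A multiplicative guarantee, a moderate dependence on $\varepsilon$, and vector-valued states remain open.

## REFERENCES

[1] Q. He and Y. Mintz, "Non-stationary bandits with habituation and recovery dynamics and knapsack constraints," arXiv:2403.17073, 2024.

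[2] Y. Mintz, A. Aswani, P. Kaminsky, E. Flowers, and Y. Fukuoka, "Nonstationary bandits with habituation and recovery dynamics," *Operations Research*, 2020.

[3] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," *Journal of the ACM*, 2018.

[4] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Mathematics of Operations Research*, 1999.

[5] L. Leqi, F. Kılınç-Karzan, Z. C. Lipton, and A. L. Montgomery, "Rebounding bandits for modeling satiation effects," arXiv:2011.06741, 2020.

[6] J. Liu and H. Jia, "Bellman-centric learning: Near-optimal regret for linear bandits with memory," arXiv:2610.05659, 2026.

[7] T. Hwang, H. Choi, H. Ann, and M.-h. Oh, "Block optimism for nonstationary bandits with latent linear dynamics," arXiv:2610.00911, 2026.

[8] R. Kleinberg and N. Immorlica, "Recharging bandits," *FOCS*, 2018.

[9] D. Simchi-Levi, Z. Zheng, and F. Zhu, "Offline planning and online learning under recovering rewards," arXiv:2106.14813, 2021.

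[10] O. Papadigenopoulos, C. Caramanis, and S. Shakkottai, "Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret," arXiv:2205.14790, 2022.

[11] A. Foussoul, V. Goyal, O. Papadigenopoulos, and A. Zeevi, "Last switch dependent bandits with monotone payoff functions," arXiv:2306.00338, 2023.

[12] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974, 2026.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, 1985.

[14] N. Levine, K. Crammer, and S. Mannor, "Rotting bandits," *NeurIPS*, 2017.

[15] A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "Algorithms and complexity of the periodic maintenance problem," *Microprocessing and Microprogramming*, 1989.

[16] S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai, "Blocking bandits," *NeurIPS*, 2019.
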